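# Optimal Asynchronous Trace and Diagonal Estimation under Stochastic Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

An asynchronous matrix-vector product returns only a random subset of its entries. We study $M$ such products in which each row returns independently with probability $p$, the matrix is stochastically rounded afresh to $b$ fractional bits, and the probe vectors have bounded integer entries. On symmetric $N\times N$ matrices with $\|A\|_F\le N$, the known asynchronous trace estimator has worst-case mean squared error of order $N^2/(pM)$. We determine how far adaptive algorithms can improve on this. For $pM\gtrsim\log(2/p)$ and sufficiently large $N$, the optimal error is of order $N^2/(M\min\{1,4^bp\})$ for the trace and $N^2/(M\min\{1,bp\})$ for the diagonal. Thus about $\frac12\log_2(1/p)$ bits remove the cost of missing rows for the trace, whereas the diagonal needs order $1/p$ bits. The trace of a nonsymmetric matrix is as hard as the diagonal. The main tool is a decoupling inequality for predictable processes sampled at random times.

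## 1 Introduction

The trace and the diagonal of a matrix $A\in\mathbb R^{N\times N}$ are often needed when $A$ is accessible only through matrix-vector products (MVs). Averaging $x^\top Ax$, or the entrywise product $x\odot Ax$, over $M$ random sign vectors gives mean squared error $O(\|A\|_F^2/M)$ [3, 9].

Kalantzis, Ubaru, Wu, Kollias and Horesh [10] considered two departures from exact MVs: straggling workers return only a fraction $p$ of the rows, and the entries of $A$ are stochastically rounded. Their rescaled trace estimator remains unbiased, but its variance grows by a factor of order $1/p$. They left the diagonal for future work.

Their estimator ignores which rows have returned when it chooses the next probe. We show that this feedback can reduce the factor $1/p$, and that the rounding precision determines by how much.

**Contributions.** The following statements hold in the model of Definition 1, for $\|A\|_F\le N$, $pM\ge48\log(2/p)$ and sufficiently large $N$.

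- For the trace of a symmetric matrix, the error $N^2/(pM)$ can be reduced by a factor of order $\min\{1/p,4^b\}$, and no further. Probes with entries $0,\pm1$ attain this.
- For the diagonal, the best possible factor is of order $\min\{1/p,b\}$. This lower bound is our main result. It covers all adaptive, randomized and nonlinear algorithms, and it concerns stochastic rounding itself, with no Gaussian model of the errors.
- Without symmetry, the best factor for the trace also falls to $\min\{1/p,b\}$.

**Notation.** We write $x(i)$ for the $i$th entry of a vector, $e_i$ for a coordinate vector, and $\operatorname{diag}(A)$ for the vector of diagonal entries. For an index set $\mathcal K$, $z_{\mathcal K}$ is a subvector, $G_{\mathcal K}$ is a principal submatrix, and $D_{\mathcal K}=\sum_{i\in\mathcal K}e_ie_i^\top$. The constants $c,C>0$, and those implicit in $\asymp$, are absolute.

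## 2 Related work

**Randomized trace and diagonal estimators.** With exact, complete MVs, the classical estimators are analyzed in [2, 5]. Matching adaptive lower bounds for Frobenius-norm error appear in [16] for the trace and in [1] for the diagonal. They involve neither stragglers nor stochastic rounding. Hutch++ [12] improves the relative error for positive semi-definite matrices, which is a different guarantee.

**Incomplete products.** The closest work is [10]. Its model has since been applied to linear systems [11], triangle counting [7] and power iteration [8]. These papers analyze particular algorithms. We know of no published minimax bound that combines missing rows with rounding.

**Erasures with feedback.** On a broadcast erasure channel with many receivers and long messages, feedback can remove the cost of erasures, because receivers cancel interference using packets they have overheard [6, 15]. Our diagonal estimator combines that idea with superposition coding [4].

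## 3 Estimates with feedback from the returned rows

Fix $0<p<1$ and integers $b\ge1$ and $B\ge2^b$, and put $\Delta=2^{-b}$. If $a/\Delta$ has fractional part $r$, the stochastic rounding $\operatorname{sr}(a)$ moves $a$ up to the next point of $\Delta\mathbb Z$ with probability $r$, and down otherwise. It has mean $a$ and variance $\Delta^2r(1-r)\le\Delta^2/4$.

**Definition 1.** *At step $k=1,\dots,M$, an algorithm chooses a probe $x_k\in\{-B,\dots,B\}^N$, using all earlier answers and its own randomness. It receives a set $\mathcal T_k\subseteq[N]$ and the vector*
$$y_k=D_{\mathcal T_k}\widetilde A_kx_k .$$
*Each row belongs to $\mathcal T_k$ independently with probability $p$, and $\widetilde A_k$ is obtained by rounding all $N^2$ entries of $A$ independently. The sets and roundings are drawn afresh and independently at every step.*

This is the stochastically rounded product of [10, Definition 3] with the row sampling of [10, Corollary 3]. Probes are quantized in [10] as well. Some such restriction is needed: if the entries of a probe were linearly independent over $\mathbb Q$, one returned number would reveal a whole rounded row.

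Our trace estimator changes a coordinate of the probe only when its row has just returned.

**Definition 2.** *Let $n=\lfloor pM/4\rfloor$ and $x_1=0$. Obtain $x_{k+1}$ from $x_k$ by updating each $i\in\mathcal T_k$ as follows. A nonzero entry is reset to zero, which completes an excursion. A zero entry is replaced by a fresh random sign, unless coordinate $i$ has already completed $n$ excursions. Set*
$$\Theta_M=-\frac1\mu\sum_{k=1}^M(x_{k+1}-x_k)^\top y_k,\qquad \mu=\mathbb E\min\{n,\lfloor Z/2\rfloor\},\quad Z\sim\mathrm{Bin}(M,p).$$

Our diagonal estimator assigns different groups of rows to different binary digits of the probe.

**Definition 3.** *Let $s=\min\{b,\lfloor1/p\rfloor\}$ and $r=\lceil1/(ps)\rceil$. A window starts from $v_0=0$ and proceeds as follows.*

1. *In stage $l=1,\dots,s$, submit $v_{l-1}$ a total of $r$ times. Let $I_l$ be the set of rows whose first return in the window occurs in this stage. Let $g_l$ have fresh random signs on $I_l$ and zeros elsewhere, and put $v_l=v_{l-1}+2^{s-l}g_l$.*
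2. *In a final stage, submit $v_s$ a total of $rs$ times.*
3. *If $i\in I_l$ returns in the final stage, record the sample $2^{l-s}g_l(i)(y'-y)$, where $y$ and $y'$ are its first answers in stage $l$ and in the final stage.*

*Run $\lfloor pM/4\rfloor$ windows. Let $\widehat d(i)$ be the average of the samples of row $i$, or zero if there are none.*

A window uses $2rs\le4/p$ products, so the total is at most $M$.

## 4 Analysis of the estimators and their optimality

Proofs not given here are in the supplement. We begin with the two upper bounds.

**Proposition 1.** *If $A$ is symmetric and $pM\ge4$, then $\mathbb E\Theta_M=\operatorname{Tr}(A)$ and*
$$\operatorname{Var}(\Theta_M)\le C\Big[\Big(\frac1M+e^{-pM/8}\Big)\|A\|_F^2+\frac{N^2\Delta^2}{pM}\Big].$$

Apart from the exponentially small term, stragglers now amplify only the rounding error.

**Proposition 2.** *For every square matrix $A$ and $pM\ge4$,*
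$$\mathbb E\|\widehat d-\operatorname{diag}(A)\|^2\le C\,\frac{\|A\|_F^2+N^2}{M\min\{1,bp\}}+e^{-pM/24}\|A\|_F^2 .$$

Let $\mathcal S_N$ be the set of symmetric matrices with $\|A\|_F\le N$. Their root mean square entry is at most one, so $b$ measures precision relative to that scale. Define
$$R_{\rm tr}=\inf\sup_{A\in\mathcal S_N}\mathbb E\big(\widehat t-\operatorname{Tr}(A)\big)^2,\qquad R_{\rm diag}=\inf\sup_{A\in\mathcal S_N}\mathbb E\|\widehat d-\operatorname{diag}(A)\|^2,$$
where the infima range over all algorithms in Definition 1.

**Theorem 1.** *If $pM\ge48\log(2/p)$ and $N\ge N_0(M,p,b,B)$, then*
$$R_{\rm tr}\asymp\frac{N^2}{M\min\{1,4^bp\}},\qquad R_{\rm diag}\asymp\frac{N^2}{M\min\{1,bp\}} .$$
*The upper bounds hold for every $N$. The lower bounds require only $pM\ge1$ and $N\ge N_0$.*

The constants do not depend on $B$, so a larger fixed probe alphabet does not help.

To explain the diagonal lower bound, follow one row. Let $z\in\mathbb R^M$ list its entries in the normalized probes, let $\mathcal K$ be the steps at which it returns, and let $G$ be the normalized Gram matrix of the probes. The diagonal entry contributes a signal proportional to $z_{\mathcal K}$. The other entries of a random row contribute interference with covariance proportional to $G_{\mathcal K}$, and rounding contributes noise of size $\sigma\asymp\Delta$. The resulting signal-to-noise ratio is
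$$\ell(z,\mathcal K,G)=z_{\mathcal K}^\top(G_{\mathcal K}+\sigma^2I)^{-1}z_{\mathcal K}. \tag{1}$$

If $z$ is independent of $\mathcal K$ and $\mathbb E[zz^\top]\preceq G$, then $\mathbb E\ell\le pM$. Feedback destroys this independence, but $z(k)$ must still be chosen before step $k$. Accordingly, call a random pair $(z,\omega)\in\mathbb R^M\times\{0,1\}^M$ *causal* if, for every $k$,
$$\mathbb P[\omega_k=1\mid z(1),\dots,z(k),\omega_1,\dots,\omega_{k-1}]=p .$$

**Theorem 2.** *Let $(z,\omega)$ be causal and $\mathcal K=\{k:\omega_k=1\}$. Let $G$ be deterministic, with $\mathbb E[zz^\top]\preceq G$ and $G_{kk}\le1$ for all $k$. Then, for every $\sigma>0$,*
$$\mathbb E\,\ell(z,\mathcal K,G)\le\Lambda:=\min\{M,\;12pM\log(1+\sigma^{-2})\}.$$

Dropping $G_{\mathcal K}$ from (1) gives only $pM\sigma^{-2}$. The improvement from $\sigma^{-2}$ to its logarithm accounts for the gap between $4^b$ and $b$ in Theorem 1.

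### 4.1 Sampling complexity

**Corollary 1.** *Let $\epsilon^2\le cp/\log(2/p)$. The least $M$ that permits root mean squared error at most $\epsilon N$ on $\mathcal S_N$, for every $N$, satisfies*
$$M\asymp\frac1{\epsilon^2}\Big(1+\frac1{4^bp}\Big)\ \text{ for the trace},\qquad M\asymp\frac1{\epsilon^2}\Big(1+\frac1{bp}\Big)\ \text{ for the diagonal}.$$

*Proof.* These values satisfy the hypothesis on $M$ in Theorem 1, which gives sufficiency. The risks are nonincreasing in $M$, so the lower bounds at $M=\lceil1/p\rceil$ exclude $pM<1$. For $pM\ge1$ they apply directly. □

In this range, the synchronous complexity $O(\epsilon^{-2})$ is attained exactly when $4^b\gtrsim1/p$ for the trace, and exactly when $b\gtrsim1/p$ for the diagonal.

## 5 Extension to nonsymmetric matrices

Proposition 1 relies on cancellation between $A_{ij}$ and $A_{ji}$. No algorithm achieves its rate without symmetry.

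**Theorem 3.** *Under the hypotheses of Theorem 1, the minimax mean squared error for the trace over all real $N\times N$ matrices with $\|A\|_F\le N$ is of order $N^2/(M\min\{1,bp\})$.*

## 6 Conclusion

We determined, up to constants, the optimal Frobenius-scale error of asynchronous trace and diagonal estimation under stochastic rounding. Each additional bit quadruples the tolerable straggling factor $1/p$ for a symmetric trace, but adds only a constant to it for the diagonal.

Our threshold $N_0$ comes from a compactness argument and is not explicit. We have not treated correlated stragglers, probe alphabets that grow with $N$, or relative error for positive semi-definite matrices.

---

# Supplementary material

## A Theoretical Analysis

### A.1 Proof of Proposition 1

Put $h_k=x_{k+1}-x_k$. This vector is supported on $\mathcal T_k$, so $h_k^\top y_k=h_k^\top\widetilde A_kx_k$. The probes do not depend on the roundings. Given the probes, $\sum_kh_k^\top(\widetilde A_k-A)x_k$ is therefore centered, and its second moment is at most
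$$\frac{\Delta^2}4\sum_k\mathbb E\big[\|h_k\|^2\|x_k\|^2\big]\le\frac{\Delta^2pMN^2}4 .$$

By symmetry, $x_{k+1}^\top Ax_{k+1}-x_k^\top Ax_k=2h_k^\top Ax_k+h_k^\top Ah_k$. Summing over $k$, as in the discrete Itô formula, gives
$$-\sum_kh_k^\top Ax_k=\sum_iA_{ii}n_i+\sum_{i<j}A_{ij}F_{ij},\qquad F_{ij}=\sum_kh_k(i)h_k(j)-x_{M+1}(i)x_{M+1}(j),$$
where $n_i$ counts the completed excursions of coordinate $i$.

The coordinates evolve independently, and the law of each is invariant under a global sign change. Hence the $F_{ij}$ are centered, and all the $F_{ij}$ and $n_i$ are pairwise uncorrelated. Since $\mathbb En_i=\mu$, the estimator is unbiased.

By Chernoff's bound, $q:=\mathbb P[n_i<n]\le e^{-pM/8}$. Consequently
$$\operatorname{Var}(n_i)\le n^2q,\qquad \mathbb E\,x_{M+1}(i)^2\le q,\qquad \mu\ge n/3\ge pM/24 .$$

Next, $\mathbb Eh_k(i)^2\le p$. For $k<l$, the product $h_k(i)h_l(i)$ averages to zero over the signs unless steps $k$ and $l$ begin and end the same excursion. Thus $|\mathbb Eh_k(i)h_l(i)|\le p^2(1-p)^{l-k-1}$, and
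$$\mathbb E\Big(\sum_kh_k(i)h_k(j)\Big)^2=\sum_{k,l}\big(\mathbb Eh_k(i)h_l(i)\big)^2\le Mp^2+2Mp^3 .$$
It follows that $\mathbb EF_{ij}^2\le6Mp^2+2q^2$. Add the variances and divide by $\mu^2$. □

### A.2 Proof of Proposition 2

Every row belongs to a given $I_l$ with probability at most $pr\le2/s$. Fix $i$ and condition on all its return times. Its samples from different windows are then independent.

Suppose that $i\in I_l$ yields a sample. Without rounding, the error of that sample is
$$g_l(i)\sum_{m\ge l}2^{l-m}\sum_{j\ne i}A_{ij}g_m(j).$$
This is centered and has variance at most $\frac8{3s}\sum_jA_{ij}^2$.

For $j\ne i$ and every $m$ we have $\mathbb Ev_m(j)^2\le\frac2s\cdot\frac{4^s}3$. Also $v_s(i)^2=4^{s-l}$ and $v_{l-1}(i)=0$. Rounding therefore adds an uncorrelated centered error of variance at most
$$4^{l-s}\frac{\Delta^2}4\,\mathbb E\big[\|v_s\|^2+\|v_{l-1}\|^2\big]\le\frac{\Delta^2}4+\frac{N4^s\Delta^2}{3s}\le\frac Ns,$$
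where we used $s\le b$.

Let $K=\lfloor pM/4\rfloor\ge pM/8$. Since $prs\ge1$, the number $n_i$ of samples is binomial with $K$ trials and success probability at least $(1-1/e)^2>1/3$. Hence
$$\mathbb P[n_i=0]\le e^{-pM/24},\qquad \mathbb E\frac{\mathbf 1\{n_i\ge1\}}{n_i}\le\mathbb E\frac2{n_i+1}\le\frac6K .$$
Sum over $i$ and use $sp\ge\frac12\min\{1,bp\}$. □

### A.3 Proof of Theorem 2

We first prove the decoupling inequality. It uses two classical tools: the Fourier description of the noise operator [13], and the coefficient bound for nonnegative trigonometric polynomials that underlies Harnack's inequality.

**Lemma A.1.** *Let $(u,\omega)$ be causal, with $u$ square integrable. Let $\omega'$ be a copy of $\omega$ independent of $(u,\omega)$, and put $\widetilde\omega_k=\max\{\omega_k,\omega_k'\}$. Let $Q=Q(\widetilde\omega)$ be a real symmetric positive semi-definite matrix such that, for $j\le k$, the entry $Q_{jk}$ depends only on $\widetilde\omega_j,\dots,\widetilde\omega_M$. Then*
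$$\mathbb E[u^\top Qu]\le6\operatorname{Tr}\big(\mathbb E[Q]\,\mathbb E[uu^\top]\big).$$

*Proof.* Generate each $u(k)$ from its conditional law given the past, using an auxiliary uniform variable. By causality these variables can be taken independent of $\omega$. After conditioning on them, we may assume that $u_k:=u(k)$ is a function of $\omega_1,\dots,\omega_{k-1}$.

Let $\chi_k$ and $\widetilde\chi_k$ be the standardized versions of $\omega_k$ and $\widetilde\omega_k$. Their products $\chi_S$ and $\widetilde\chi_S$, for $S\subseteq[M]$, are orthonormal bases for functions of $\omega$ and of $\widetilde\omega$. Direct calculation gives
$$\mathbb E[\widetilde\chi_S\mid\omega]=\rho^{|S|}\chi_S,\qquad\rho^2=\frac{1-p}{2-p}\le\frac12 .$$

Expand $u_j=\sum_S\widehat u_j(S)\chi_S$ and $Q_{jk}=\sum_R\widehat Q_{jk}(R)\widetilde\chi_R$. For $j\le k$, only sets $S\subseteq\{1,\dots,j-1\}$ and $R\subseteq\{j,\dots,M\}$ occur. These are disjoint, so $\chi_S\chi_R=\chi_{S\cup R}$, and likewise for $\widetilde\chi$. Define
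$$a_d=\sum_{j\le k}(2-\delta_{jk})\sum_S\sum_{|R|=d}\widehat u_j(S)\,\widehat Q_{jk}(R)\,\widehat u_k(S\cup R).$$
Then
$$\mathbb E[u^\top Qu]=\sum_{d\ge0}a_d\rho^d,\qquad a_0=\operatorname{Tr}\big(\mathbb E[Q]\,\mathbb E[uu^\top]\big).$$

Now consider the complex vector with entries $u_k^\theta=\sum_Se^{\mathrm i\theta|S|}\widehat u_k(S)\widetilde\chi_S$. In $\mathbb E[\overline{u_j^\theta}Q_{jk}u_k^\theta]$, with $j\le k$, the term indexed by $(S,R)$ acquires the phase $e^{\mathrm i\theta(|S\cup R|-|S|)}=e^{\mathrm i\theta|R|}$. The pair $(k,j)$ contributes the complex conjugate, and for $j=k$ only $R=\emptyset$ contributes. Therefore
$$\sum_da_d\cos(d\theta)=\mathbb E[(u^\theta)^*Qu^\theta]\ge0\qquad\text{for all }\theta .$$
Integrating against $1-\cos(d\theta)$ gives $a_d\le2a_0$ for $d\ge1$. Hence $\sum_da_d\rho^d\le a_0\frac{1+\rho}{1-\rho}\le6a_0$. □

*Proof of Theorem 2.* We may assume that $G$ is invertible, by working with $G+\eta I$ and letting $\eta\downarrow0$. Write $G=LL^\top$ with $L$ lower triangular, and let $c_k^\top$ be row $k$ of $L$. For $u=L^{-1}z$, the pair $(u,\omega)$ is causal and $\mathbb E[uu^\top]\preceq I$.

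Put $P(\mathcal K)=I+\sigma^{-2}\sum_{k\in\mathcal K}c_kc_k^\top$. Woodbury's identity gives
$$\ell(z,\mathcal K,G)=u^\top\big(I-P(\mathcal K)^{-1}\big)u. \tag{2}$$
Thus $\mathbb E\ell\le\mathbb E\|u\|^2\le M$. Moreover, (2) can only increase when $\mathcal K$ is enlarged to $\widetilde{\mathcal K}=\{k:\widetilde\omega_k=1\}$.

Let $P=P(\widetilde{\mathcal K})$, and let $P^{-1}=WW^\top$ be the Cholesky factorization, with $W$ lower triangular and $W_{jj}>0$. Define
$$Q=2I-W-W^\top=(I-P^{-1})+(I-W)(I-W)^\top\succeq I-P^{-1}\succeq0 .$$

We check the dependence condition of Lemma A.1. For $\mathcal I=\{j,\dots,M\}$, triangularity gives $(P_{\mathcal I})^{-1}=W_{\mathcal I}W_{\mathcal I}^\top$. So $P_{\mathcal I}$ determines $W_{\mathcal I}$ and $Q_{\mathcal I}$. Since $c_k$ vanishes on $\mathcal I$ for $k<j$, the block $P_{\mathcal I}$ depends only on $\widetilde\omega_j,\dots,\widetilde\omega_M$.

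Finally, $1-w\le-\log w$ and Hadamard's inequality give
$$\operatorname{Tr}(Q)=2\sum_j(1-W_{jj})\le\log\det P=\log\det(I+\sigma^{-2}G_{\widetilde{\mathcal K}})\le|\widetilde{\mathcal K}|\log(1+\sigma^{-2}).$$
As $\mathbb E|\widetilde{\mathcal K}|\le2pM$, Lemma A.1 completes the proof. □

### A.4 Proof of Theorem 1

If $pM\ge48\log(2/p)$, then $e^{-pM/24}\le C/M$. The upper bounds therefore follow from Propositions 1 and 2.

For the lower bounds, assume $pM\ge1$. We draw $A$ at random, so it suffices to treat deterministic algorithms. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $N\to\infty$ with $M,p,b,B$ fixed, uniformly over algorithms. We use the following variant of Le Cam's two-point method.

**Lemma A.2.** *Let $A$ range over a linear space of matrices, let $Y$ be discrete, and let $f(A,Y)$ be their joint density. Let $\psi$ be a linear functional, and let $H=H(Y)$ lie in the same space. Denote by $\mathcal G$ the event that $\psi(H)\ge\theta$ and*
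$$f(A+H,Y)\,f(A-H,Y)\ge e^{-2\kappa}f(A,Y)^2. \tag{3}$$
*If an estimator $\widehat\psi(A,Y)$ is unchanged when $A$ is replaced by $A\pm H$, then*
$$\mathbb P\big[|\widehat\psi-\psi(A)|\ge\theta/2\big]\ge\frac{\mathbb P[\mathcal G]}{1+e^\kappa}.$$

*Proof.* Let $\mathcal F$ be the event on the left. If $(A,Y)\in\mathcal G\setminus\mathcal F$, then both $(A\pm H,Y)$ lie in $\mathcal F$, and $f(A,Y)\le\frac{e^\kappa}2[f(A+H,Y)+f(A-H,Y)]$. Integrating over $A$ and summing over $Y$ gives $\mathbb P[\mathcal G\setminus\mathcal F]\le e^\kappa\mathbb P[\mathcal F]$. □

**The hard distribution.** Let $A$ be symmetric, with independent entries $A_{ij}\sim\mathcal N(0,1/4)$ for $i<j$ and $A_{ii}\sim\mathcal N(0,N/4)$. Then $\mathbb P[A\notin\mathcal S_N]\le e^{-cN}$. Estimates may be projected onto the convex set of values that are possible on $\mathcal S_N$. By Cauchy–Schwarz, the event $A\notin\mathcal S_N$ then contributes $o(1)$ to the mean squared error. It is thus enough to bound the Bayes risk.

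Let $Y$ be the transcript of all answers, and set $\sigma^2=\Delta^2/8$. Call position $j$ *rare at step $k$* if fewer than $N^{0.9}$ entries of $x_k$ equal $x_k(j)$. Let $\bar x_k$ be $x_k$ with its rare positions set to zero. Let $J$ be the set of positions that are never rare, so that $|J^c|=O(N^{0.9})$. Define
$$z_j(k)=\frac{\sqrt N\,\bar x_k(j)}{\|\bar x_k\|},\qquad G=\frac1N\sum_{j\in J}z_jz_j^\top,\qquad\mathcal K_i=\{k:i\in\mathcal T_k\},$$
with $z_j(k)=0$ when $\bar x_k=0$.

Call a row $i\in J$ *$\theta$-hidden* if there is a vector $h$ supported on $J$ with
$$\theta\le h(i)\le\sqrt N,\qquad\sum_{j\ne i}h(j)^2\le1,\qquad\sum_{k\in\mathcal K_i}\Big(\sum_jh(j)z_j(k)\Big)^2\le\sigma^2N. \tag{4}$$
This property is determined by $Y$. The next lemma shows that the diagonal entries of hidden rows remain uncertain.

**Lemma A.3.** *If the expected number of $\theta$-hidden rows is at least $N/4$, then for large $N$*
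$$\sum_i\mathbb E\operatorname{Var}(A_{ii}\mid Y)\ge cN\theta^2 .$$
*If the hypothesis holds using only vectors $h$ that are multiples of $e_i$, the conclusion also holds when we condition on the off-diagonal entries of $A$ as well.*

*Proof.* **Step 1: regularity of $A$.** Each $A_{ij}/\Delta$ is Gaussian with variance at least one. By Poisson summation, its fractional part has density between $0.99$ and $1.01$. Chernoff's bound then shows that, with probability $1-o(1)$,

(a) every row of $A/\Delta$ has at most $N^{0.9}/2$ entries within $N^{-0.1}/10$ of an integer.

Let $V_{ij}$ be the variance of $\operatorname{sr}(A_{ij})$ given $A$. Then $\mathbb EV_{ij}\ge\Delta^2/7$. A matrix with bounded centered entries that are independent, or independent up to symmetry, has spectral norm $O(\sqrt N)$ with probability $1-o(1)$ [14, Section 4.4]. Assume that this holds for $V-\mathbb EV$.

Put $v_{ik}=\sum_jV_{ij}\bar x_k(j)^2$. For every probe, the vector $(V-\mathbb EV)(\bar x_k\odot\bar x_k)$ has squared norm $O(N\|\bar x_k\|^2)$. If $\bar x_k\neq0$, then $\|\bar x_k\|^2\ge N^{0.9}$, so only $O(N^{0.1})$ entries of this vector exceed $\Delta^2\|\bar x_k\|^2/56$ in absolute value. Hence all but $O(N^{0.1})$ rows $i$ satisfy

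(b) $v_{ik}\ge\sigma^2\|\bar x_k\|^2$ for every $k$.

**Step 2: an enlarged transcript.** Fix $i$. We replace each answer by a record that determines it, and call the resulting transcript $Y^i$.

When row $i$ returns at step $k$, record its rounded entries at the rare positions, together with $S_k=(\widetilde A_k\bar x_k)(i)$.

For a returned row $j\ne i$, realize each rounding with fractional part $r$ as follows: with probability $2\min\{r,1-r\}$ toss a fair coin to choose the direction, and otherwise round to nearest. Let $U$ be the set of positions $l\ne i$ that satisfy $x_k(l)=x_k(i)$ and use a coin. Record $U$, the values $\lfloor A_{jl}/\Delta\rfloor$ for $l\in U$, the rounded entries outside $U\cup\{i\}$, and
$$m=(\widetilde A_k)_{ji}/\Delta+\#\{\text{upward roundings in }U\}.$$
Let $n=|U|$, and let $\beta_n$ be the piecewise linear interpolation of the $\mathrm{Bin}(n,1/2)$ mass function. The probability of this record depends on $A_{ji}$ only through the factor $\beta_n(\xi)$, where $\xi=m-A_{ji}/\Delta$.

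The probes are functions of $Y^i$. Therefore $f(A,Y^i)$ is the product of the prior density, the probabilities of the sets $\mathcal T_k$, and the probabilities of the individual records.

If $i$ is hidden, choose $h=h(Y)$ satisfying (4). Let $H$ have $i$th row and column equal to $h$, and zeros elsewhere. If $i$ is not hidden, put $H=0$. We bound the second difference
$$\log F(A+H)+\log F(A-H)-2\log F(A)$$
of each factor $F$, for a hidden row $i$ and under (a) and (b). For the prior it equals $-4\sum_{j\ne i}h(j)^2-4h(i)^2/N\ge-8$.

**Step 3: records of row $i$.** Rare positions lie outside $J$, so only the probabilities of the $S_k$ change. We may assume $\bar x_k\ne0$.

Write $S_k/\Delta=\sum_aa\,\Xi_a$, where $a$ ranges over the nonzero values of $\bar x_k$. The $\Xi_a$ are independent, and each is an integer plus a sum of independent Bernoulli variables. By (a), their variances satisfy $\tau_a\ge N^{0.8}/40$. The rounding variance is a bounded Lipschitz function of the entry, so replacing $A$ by $A\pm H$ changes $\tau_a$ by $O(1+\sum_{j\ne i}|h(j)|)=O(\sqrt N)$. It thus multiplies the variance $v_{ik}$ of $S_k$ by $1+o(1)$, and shifts its mean $\mu_k$ by $\pm\delta_k$, where $\delta_k=h^\top\bar x_k$. By (4) and (b),
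$$\sum_{k\in\mathcal K_i}\delta_k^2/v_{ik}\le1. \tag{5}$$

Let $g$ be the greatest common divisor of the values $a$, and let $\varphi$ be the standard normal density. For $t\in\{-1,0,1\}$, uniformly in $y\in g\Delta\mathbb Z$,
$$\mathbb P_{A+tH}[S_k=y]=\frac{g\Delta}{\sqrt{v_{ik}}}\Big[\varphi\Big(\frac{y-\mu_k-t\delta_k}{\sqrt{v_{ik}}}\Big)+o(1)\Big]. \tag{6}$$
This follows by the usual proof of the local limit theorem. The characteristic function of $S_k/(g\Delta)$ at $\vartheta$ has modulus at most $\exp(-\sum_a\tau_a(1-\cos(a\vartheta/g)))$. For $|\vartheta|\le\pi/B$, this is at most $\exp(-2\vartheta^2\operatorname{Var}(S_k/(g\Delta))/\pi^2)$. For $\pi/B\le|\vartheta|\le\pi$, it is at most $\exp(-c_BN^{0.8})$ for some $c_B>0$, because the integers $a/g$ have no common factor. Fourier inversion, the central limit theorem for bounded summands, and dominated convergence give (6).

Apply Chebyshev's inequality at each step, conditionally on $A$ and the past. Except with probability $1/10$, we have $|S_k-\mu_k|\le\sqrt{10Mv_{ik}}$ for all $k$. The arguments of $\varphi$ in (6) are then bounded. By (5), the second differences for row $i$ sum to at least $-1-o(1)$.

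**Step 4: records of the other rows.** Consider a step at which $i$ is not rare. Given $A$ and the past, (a) implies $\mathbb En\ge N^{0.8}/11$. Chernoff's bound and a union bound show that, with probability $1-o(1)$, every such record has
$$n\ge N^{0.8}/20,\qquad|\xi-n/2|\le n^{0.6}+1 .$$

At integers $t$ within distance $O(1)$ of $\xi$, use the identity $\beta_n(t+1)/\beta_n(t)=(n-t)/(t+1)$. It shows that the first and second differences of $\beta_n$ there are $O(n^{-0.4})\beta_n(\xi)$ and $O(n^{-0.8})\beta_n(\xi)$.

Put $\eta=h(j)/\Delta=O(1)$ and write $\beta_n(\xi\pm\eta)=(1+a_\pm)\beta_n(\xi)$. Integrating the slope of $\beta_n$ gives
$$a_\pm=O(|\eta|n^{-0.4}),\qquad a_++a_-=O(|\eta|n^{-0.8}).$$
Hence $\log[(1+a_+)(1+a_-)]=O(|h(j)|N^{-0.64})$. Since $\sum_{j\ne i}|h(j)|\le\sqrt N$, the sum over all these records is $o(1)$.

**Step 5: conclusion.** Outside the exceptional events above, every hidden row satisfies (3) with $\kappa=5$. The events $\mathcal G_i$ of Lemma A.2, for $\psi(A)=A_{ii}$ and the transcript $Y^i$, therefore satisfy
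$$\sum_i\mathbb P[\mathcal G_i]\ge N\big(\tfrac14-\tfrac1{10}-o(1)\big).$$
Apply that lemma to the estimators $\mathbb E[A_{ii}\mid Y]$ and sum over $i$. If $H$ is diagonal, the estimators may also depend on the off-diagonal entries. □

We next transfer Theorem 2 from one causal pair to the rows seen by an algorithm.

**Lemma A.4.** *With probability $1-o(1)$, at least $N/3$ rows $i\in J$ satisfy $\ell(z_i,\mathcal K_i,G)\le4\Lambda$.*

*Proof.* Let $\mathcal X$ be the set of pairs $(\nu,G)$ in which $\nu$ is a probability law on $\mathbb R^M\times\{0,1\}^M$, $\int zz^\top d\nu\preceq G$, and all $G_{kk}\le1$. Give the laws the weak topology. Bounded second moments imply tightness, and $\int(a^\top z)^2d\nu$ is lower semicontinuous for each $a$. Thus $\mathcal X$ is compact.

Let $\mathcal B\subseteq\mathcal X$ consist of the pairs with $\nu\{\ell\ge4\Lambda\}\ge1/2$. Since $\ell$ is jointly continuous, the portmanteau theorem shows that $\mathcal B$ is closed. By Theorem 2 and Markov's inequality, no law occurring in $\mathcal B$ is causal. So at each point of $\mathcal B$, some functional
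$$\Phi(\nu)=\int(\omega_k-p)\,\phi\big(z(1),\dots,z(k),\omega_1,\dots,\omega_{k-1}\big)\,d\nu,$$
with $\phi$ bounded and continuous, is nonzero. By compactness, there are finitely many such functionals $\Phi_m$ and an $\eta>0$ with $\max_m|\Phi_m|\ge\eta$ on $\mathcal B$. They depend only on $M,p,\sigma$.

Let $\nu_N$ be the empirical law of the pairs $(z_i\mathbf 1\{i\in J\},\mathbf 1_{\mathcal K_i})$, for $i\in[N]$. Then $(\nu_N,G)\in\mathcal X$. Removing the indicators $\mathbf 1\{i\in J\}$ changes $\Phi_m(\nu_N)$ by $O(N^{-0.1})$. After this removal, and given the history before $\mathcal T_k$ is drawn, the functional is an average of $N$ independent, bounded, centered variables. Chebyshev's inequality gives $\mathbb P[(\nu_N,G)\in\mathcal B]=o(1)$. The claim follows because $|J^c|=o(N)$. □

**The diagonal lower bound.** Let $i$ be a row from Lemma A.4. Write $\mathcal K=\mathcal K_i$ and $\ell=\ell(z_i,\mathcal K,G)$, and put
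$$\alpha=(G_{\mathcal K}+\sigma^2I)^{-1}(z_i)_{\mathcal K},\qquad t=(4\Lambda)^{-1/2}\le\tfrac12 .$$
Then $\ell=\alpha^\top G_{\mathcal K}\alpha+\sigma^2\|\alpha\|^2$ and $t^2\ell\le1$. Define
$$h=t\sqrt Ne_i-w,\qquad w(j)=\frac t{\sqrt N}\,\alpha^\top(z_j)_{\mathcal K}\,\mathbf 1\{j\in J\}.$$

We verify the three conditions in (4).

- For large $N$, $h(i)=t\sqrt N(1-\ell/N)$ lies in $[t\sqrt N/2,\sqrt N]$.
- We have $\|w\|^2=t^2\alpha^\top G_{\mathcal K}\alpha\le1$.
- We have $\sum_jh(j)(z_j)_{\mathcal K}=t\sqrt N\big((z_i)_{\mathcal K}-G_{\mathcal K}\alpha\big)=t\sqrt N\sigma^2\alpha$, whose squared norm is at most $\sigma^2N$.

So row $i$ is $(t\sqrt N/2)$-hidden, and Lemma A.3 gives $R_{\rm diag}\ge cN^2/\Lambda$. Since $\sigma^{-2}=8\cdot4^b$, we have $\Lambda\le CM\min\{1,bp\}$, as required.

**The trace lower bound: rounding term.** Each probe is chosen before its row set, so
$$\mathbb E\sum_i\|(z_i)_{\mathcal K_i}\|^2\le pMN .$$
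In expectation, at least $N/2-o(N)$ rows of $J$ therefore have $\|(z_i)_{\mathcal K_i}\|^2\le2pM$. For these rows, $h=\theta e_i$ satisfies (4) with $\theta^2=\sigma^2N/(2pM)$.

Given $Y$ and the off-diagonal entries, the diagonal entries are independent, because the prior and the likelihood factor over rows. Their conditional variances thus add. The second part of Lemma A.3 gives
$$R_{\rm tr}\ge\frac{cN^2}{4^bpM}. \tag{7}$$

**The trace lower bound: sampling term.** Here we use a different prior. Let $A$ vanish outside its leading $2M\times2M$ block. Let that block be symmetric, with independent $\mathcal N(0,\gamma^2)$ entries on and above the diagonal, where $\gamma=N/(8M)$. By Markov's inequality, $\mathbb P[A\notin\mathcal S_N]\le1/16$.

Restrict the probes to their first $2M$ coordinates, and let $\Pi$ project onto their orthogonal complement in $\mathbb R^{2M}$. Its rank lies between $M$ and $2M$. Only finitely many projectors can occur, and all are rational. Hence some positive integer $D=D(M,B)$ makes every $D\Pi$ an integer matrix.

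For large $N$, choose $\lambda\in D\Delta\mathbb Z$ with $\gamma/(2\sqrt M)\le\lambda\le\gamma/\sqrt M$, and let $H$ be $\lambda\Pi$ padded with zeros. The entries of $H$ lie on the rounding grid, and $Hx_k=0$ for all $k$. So $Y$ has the same likelihood under $A$ and $A\pm H$. The second difference of the log prior is at least $-\|H\|_F^2/\gamma^2\ge-2$, and $\operatorname{Tr}(H)\ge\gamma\sqrt M/2$.

By Lemma A.2 with $\kappa=1$, every estimator errs by at least $N/(32\sqrt M)$ with probability greater than $1/4$. Discarding the event $A\notin\mathcal S_N$ leaves $R_{\rm tr}\ge cN^2/M$. Together with (7), this completes the proof of Theorem 1. □

### A.5 Proof of Theorem 3

For the lower bound, use the hard distribution of Section A.4 with all $N^2$ entries independent. In Lemma A.3, let $H$ change only row $i$. The other rows are then unaffected, so Step 4 is unnecessary, and the remaining steps are unchanged. With Lemma A.4 and the same vectors $h$ as in the diagonal bound, we obtain
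$$\sum_i\mathbb E\operatorname{Var}(A_{ii}\mid Y)\ge\frac{cN^2}{M\min\{1,bp\}} .$$
The rows are now independent given $Y$, so the left side equals $\mathbb E\operatorname{Var}(\operatorname{Tr}(A)\mid Y)$.

For the upper bound, use Definition 3 and output $\pi_0^{-1}\sum_i\widehat d(i)$, where $\pi_0=\mathbb P[n_i\ge1]\ge1/3$. Write $\widehat d(i)=\mathbf 1\{n_i\ge1\}A_{ii}+\varepsilon_i$. The first terms are independent. Their sum has mean $\pi_0\operatorname{Tr}(A)$ and variance at most $e^{-pM/24}\|A\|_F^2$.

Given all the row sets, $\varepsilon_i$ is a rounding error plus a linear combination of products of two distinct random signs, one of which belongs to row $i$. Distinct products are orthonormal, and each occurs in at most two of the $\varepsilon_i$. Given the signs, the rounding errors are centered and independent across rows. Hence
$$\mathbb E\Big(\sum_i\varepsilon_i\Big)^2\le2\sum_i\mathbb E\varepsilon_i^2\le\frac{CN^2}{M\min\{1,bp\}},$$
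by Section A.2. Since $e^{-pM/24}\le C/M$, the theorem follows. □
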